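# One Layer Is Enough: The Memory–Recomputation Trade-off of Long Convolution Sequence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Long convolution sequence models (LCSMs) admit exact autoregressive inference in quasilinear time, but the known algorithms cache $\Theta(ML)$ activation vectors for $M$ layers and $L$ tokens. We ask how much of this cache can be replaced by recomputation. We measure the cost in evaluations of the position-wise blocks, which we treat as black boxes. For almost all filters and a cache of $S$ vectors with $L\ll S\ll ML$, we show that the optimal cost is $(1+o(1))M^2L^2/(4S)$. We also find a sharp threshold at $S=L$, the size of one layer's activations. For every fixed $\varepsilon>0$, a cache of $(1+\varepsilon)L$ vectors allows $O(M^2)$ evaluations per token, whereas a cache of $(1-\varepsilon)L$ vectors forces $2^{\Omega(M)}$. Below the threshold, the optimal cost is $L(L/S)^{M-1}$ up to a factor of $2^{O(M)}$. The lower bounds let the cache hold arbitrary arithmetic functions of the activations.

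## 1 Introduction

Long contexts make transformers expensive in both time and memory. LCSMs such as Hyena (Poli et al., 2023) reduce the time. They train with FFTs, and Flash Inference (Oncescu et al., 2024) and FutureFill (Agarwal et al., 2024) generate from them exactly in $O(L\log^2L)$ FLOPs per layer and channel. Their memory use, however, still resembles a KV-cache. Flash Inference takes the $ML$ activation vectors as an unavoidable baseline, and then shows how to keep only half of them at a time.

These activations are all functions of the $L$ tokens, so any of them can be discarded and recomputed. The difficulty is that one activation depends on the entire prefix of every layer below it. In this work, we ask what a smaller cache costs, and in particular whether the cache has to grow with depth at all.

Our main contributions are:

- An exact inference algorithm whose cache is independent of depth. With $(1+\varepsilon)L$ vectors it makes $O(M^2/\varepsilon)$ block evaluations per token and remains quasilinear in $L$.
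- The trade-off for $L\ll S\ll ML$, including its leading constant. The optimal number of evaluations is $(1+o(1))M^2L^2/(4S)$.
- A sharp threshold. With $(1-\varepsilon)L$ vectors, the cost is exponential in depth. For smaller caches, we determine the cost up to a constant factor per layer.
- A proof that, without recomputation, the factor of $2$ saved by Flash Inference is asymptotically the best possible.

## 2 Setting and Related Work

### 2.1 Notations and Definitions

We follow the notation of Oncescu et al. (2024). A model has $M$ layers, embedding dimension $D$ and sequence length $L$. We assume $2\le M\le L$ throughout. The token embeddings are $a^0_1,\dots,a^0_L\in\mathbb R^D$, and for $1\le\ell\le M$,

$$b^\ell_j=\sum_{i=1}^{j}a^{\ell-1}_i\odot\rho^\ell_{j-i},\qquad a^\ell_j=\mathrm{block}^\ell(b^\ell_j).$$

Here $\odot$ is the element-wise product, $\rho^\ell$ is a data-independent filter, and $\mathrm{block}^\ell:\mathbb R^D\to\mathbb R^D$ is a position-wise module such as an MLP. We call $a^{\ell-1}_i\odot\rho^\ell_{j-i}$ the *contribution* of position $i$ to $b^\ell_j$.

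We use two results of Oncescu et al. First, the contributions of a range of $L_1$ positions to a later range of $L_2$ positions can be computed in $O(D(L_1+L_2)\log(L_1+L_2))$ FLOPs. Second, Flash Inference generates $U$ positions with $MU$ block evaluations and $O(MDU\log^2(2U))$ other FLOPs. It does so by adding contributions into $MU$ slots $b^\ell_j$ and overwriting each completed $b^\ell_j$ by $a^\ell_j$.

### 2.2 The Bounded-Cache Inference Problem

A *decoder* for given filters is a finite deterministic program over the reals, with $+,-,\times,\div$, comparisons and arbitrary constants. It may *call* a block, which replaces any vector $v$ by $\mathrm{block}^\ell(v)$. In *step* $t$ it receives $a^0_t$ and must output $a^M_t$. It has to be correct for all blocks and all samplers, and therefore for all sequences $a^0$.

**Definition.** A decoder has *cache size* $S$ if it holds at most $SD$ reals whenever a call returns, including the returned vector. We write $Q^*(S)$ for the least worst-case number of calls made by such a decoder.

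The tokens received so far, the filters and all discrete control data are free of charge. So is scratch space used between two consecutive calls. Our algorithms need only $O(L)$ scalars of scratch space, since FFTs can run one channel at a time.

### 2.3 Previous Work on Memory-Efficient Inference

Massaroli et al. (2023) shrink the cache by distilling each filter into a small state space model, which changes the model. Among exact methods, the closest to ours is Epoched-FutureFill (Agarwal et al., 2024). It periodically computes the contributions of the past to the next few outputs of one convolution. The input of that convolution stays in memory, so applying it in every layer still stores $\Theta(ML)$ vectors. We combine their epochs with checkpointing across layers (Chen et al., 2016), and stagger the epochs to reach the optimal constant.

Andersson and Yehudayoff (2025) bound the memory of a single online convolution from below by the rank of a Hankel matrix. Their inputs are seen only once, so recomputation does not arise. Time–space trade-offs for a single convolution with rereadable inputs are classical (Tompa, 1980).

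Costs exponential in depth are known in the pebble game. Lengauer and Tarjan (1982) prove them for stacks of superconcentrators. Ren and Devadas (2016) prove them for stacks of expanders, with space close to the width of one layer. These results do not apply here, for two reasons. A causal convolution lacks the required connectivity, since early outputs see few inputs. Also, a pebble holds one value of a fixed circuit, whereas a decoder may hold partial sums or other combinations. Such a cell can even be used twice: a stored $b^{\ell+1}_j$ can first be passed to its block, and later recover one $a^\ell_i$ from the other inputs.

We borrow two ideas from that literature. One is the pyramid argument of Cook (1974). The other is reading the content of memory off the future queries (Dwork, Naor and Wee, 2005).

## 3 Low-Memory LCSM Inference

### 3.1 The Proposed Algorithm

Once the contributions of the past to the next $U$ positions are known, the past is not needed for $U$ steps. When these partial sums run out, we *refresh* them by a forward pass over the prefix. This pass holds one layer at a time.

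If all layers are refreshed together, their slots are on average half used up. We therefore split the layers into $G\le M$ consecutive groups, each with at most $\lceil M/G\rceil$ layers, and refresh the groups in turn. The output of every group but the last is kept as a *checkpoint*. Positions beyond $L$ are ignored.

**Algorithm 1: Inference with staggered refreshes**

1. For each layer $\ell$ of group $g\in\{1,\dots,G\}$, allocate slots $b^\ell_{[1,gU]}$ and set them to zero.
2. For each phase $p=1,2,\dots$, with $t=pU$:
   1. Generate positions $t-U+1,\dots,t$ by running Flash Inference on this range alone, starting from the current contents of the slots. Extend the checkpoints. Stop if $t\ge L$.
   2. In every layer, add the contributions of this phase to the allocated slots beyond $t$. Then free the slots of this phase.
   3. Take the group $g\equiv p\pmod G$. Copy its input at positions $[1,t]$, which consists of tokens or a checkpoint, into a buffer. For each layer $\ell$ of the group, from bottom to top:
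      - allocate $b^\ell_{[t+1,t+GU]}$ and fill it with the contributions of the buffer;
      - convolve the buffer with $\rho^\ell$, and apply $\mathrm{block}^\ell$ to each of its entries in place.

**Proposition 1.** *Algorithm 1 is exact. Its cache size is at most*

$$GL+\lceil M/G\rceil\,\frac{G(G+1)}2\,U,$$

*and its number of calls is*

$$Q\le ML+\lceil M/G\rceil\,\frac L2\Big(\frac LU+1\Big).$$

*Outside the blocks, it performs $O\big(DQ\log L+MDL(G+\log L)\log L\big)$ FLOPs.*

*Proof.* Two facts hold by induction at the start of each phase. Every allocated slot holds the total contribution of all earlier phases. The groups have slots for $1,2,\dots,G$ phases, in cyclic order, beginning with the next group to be refreshed. This proves exactness and bounds the number of slots. The checkpoints and the buffer take $GL$ further vectors.

Generation makes $ML$ calls. The refresh after phase $p$ makes at most $\lceil M/G\rceil pU$ calls, and we sum this over $pU<L$. The three parts of a phase cost, over the whole run, $O(MDL\log^2L)$, $O(GMDL\log L)$ and $O(DQ\log L)$ FLOPs respectively. ∎

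For example, take $M=36$, $G=1$ and $U=L/12$. The cache holds $4L$ vectors instead of $ML/2=18L$, and the number of calls grows by a factor of $6.5$. The extra calls of a refresh can be batched across positions.

### 3.2 Caches Smaller Than One Layer

If the buffer does not fit, the forward pass itself has to be broken up.

**Proposition 2.** *If $2M\le S\le L$, then $Q^*(S)\le 2ML\,(47L/S)^{M-1}$.*

*Proof.* Cut the positions into $N=\lceil L/U\rceil$ chunks of length at most $U=\lfloor S/(2M)\rfloor$. Give each layer a live register and a work register, each of $U$ vectors.

The procedure $\mathrm{Fill}(\ell,n)$ computes chunk $n$ of $a^\ell$ in work register $\ell$. It runs $\mathrm{Fill}(\ell-1,n')$ for each $n'\le n$, accumulates the contributions, and applies the block. For $\ell=0$ it just reads the tokens. It makes at most $UF(\ell,n)$ calls, where $F(0,n)=0$ and

$$F(\ell,n)=1+\sum_{n'=1}^nF(\ell-1,n')=\binom{n+\ell-1}{\ell-1}.$$

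Before generating chunk $n$, we use $\mathrm{Fill}(\ell-1,n')$ for $n'<n$ to accumulate the contributions of earlier chunks in each live register $\ell$. We then run Flash Inference on the chunk. The total number of calls is at most $MNU\,F(M,N)$. Finally, $NU\le2L$ and $N\le8ML/S$, so

$$F(M,N)\le\Big(e+\frac{eN}{M-1}\Big)^{M-1}\le(17eL/S)^{M-1}.\qquad∎$$

## 4 The Lower Bound Framework

We now show that these algorithms cannot be substantially improved. We first extract a few combinatorial properties that the sequence of calls of any decoder must have. All our lower bounds follow from them.

### 4.1 Filter Properties

Some assumption on the filters is needed, since small state space models have small caches. For one layer and channel, let $T$ be the $L\times L$ lower triangular matrix with $T_{ji}=\rho_{j-i}$. Its minor on rows $j_1<\dots<j_r$ and columns $i_1<\dots<i_r$ vanishes unless $i_k\le j_k$ for all $k$. The filter is *superregular* if all the remaining minors are nonzero (Gluesing-Luerssen et al., 2006).

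Gessel and Viennot (1985) showed that $\det\big[\binom{j_k}{i_{k'}}\big]>0$ whenever $i_k\le j_k$ for all $k$. Rescaling rows and columns shows that $\rho_n=1/n!$ is superregular. Each relevant minor is therefore a nonzero polynomial in $\rho$, and almost every filter is superregular. From now on we assume that all filters are.

Let $v_j$ be row $j$ of $T$ and let $e_j$ be the $j$-th unit vector. We regard these as $2L$ labelled vectors, and say that $e_j$ and $v_j$ have *index* $j$.

**Lemma 3.** *A family of these vectors is linearly independent if and only if, for every $f$, at most $f$ of its members have index at most $f$.*

*Proof.* Vectors of index at most $f$ lie in the span of $e_1,\dots,e_f$, so the condition is necessary. Conversely, suppose it holds for $\{e_i:i\in X\}\cup\{v_j:j\in Y\}$. Then the $k$-th smallest position outside $X$ is at most the $k$-th smallest element of $Y$. So $T$ has a nonzero minor with row set $Y$ and all columns outside $X$. ∎

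### 4.2 Setting and Definitions

Fix a decoder with cache size $S$. Choose all coordinates of $a^0,\dots,a^M$ to be algebraically independent over the field generated by the filters and the decoder's constants. This determines the vectors $b^\ell_j$, which are distinct. Let $\mathrm{block}^\ell$ map each $b^\ell_j$ to $a^\ell_j$, and every other vector to $0$. The run makes finitely many calls, so these tables could be replaced by any functions that agree with them on those calls, such as sufficiently wide MLPs.

We refer to a pair $(\ell,j)$ with $1\le\ell\le M$ as a *vertex*, and to the evaluation of $\mathrm{block}^\ell$ at $b^\ell_j$ as a call of that vertex. We ignore all other calls and number the remaining ones $1,\dots,Q$. *Time* $\alpha$ is the moment when call $\alpha$ returns. Any time $\alpha\le0$ means the start of the run.

Every real that the decoder computes is a unique rational function of the activations. For $\ell\ge1$, it can involve $a^\ell_j$ only after $(\ell,j)$ has been called. Since all filter entries are nonzero, this has two consequences.

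- For $\ell\ge2$, a call of $(\ell,j)$ is preceded by calls of all $(\ell-1,i)$ with $i\le j$.
- Every vertex $(\ell,t)$ is called, and its first call is in step $t$.

Now fix a start time $\alpha$ and look only at later calls. For $1\le\ell<M$ and $\theta\ge\alpha$, define

$$K_\ell(\theta)=\operatorname{span}\big(\{e_i:(\ell,i)\text{ is called in }(\alpha,\theta]\}\cup\{v_j:(\ell+1,j)\text{ is called in }(\alpha,\theta]\}\big),$$

where the $v_j$ come from one channel of $\rho^{\ell+1}$. This is the linear information about $a^\ell$ that appears in the results and arguments of these calls. By Lemma 3, the following notions do not depend on the channel.

- The *front* $f_\ell(\theta)$ is the largest $f\ge0$ with $e_1,\dots,e_f\in K_\ell(\theta)$. A vertex $(\ell,i)$ with $i\le f_\ell(\theta)$ is *behind the front* at time $\theta$.
- A vertex is *reached* by time $\theta$ if it is behind the front or is called in $(\alpha,\theta]$.
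- A vertex $(\ell+1,j)$ is *prepaid* if it is called at some time $\theta>\alpha$ with $v_j\notin K_\ell(\theta-1)$.
- A vertex is *recovered* if, for some $\theta$, it is behind the front without being called in $(\alpha,\theta]$.

We write $P$ and $R$ for the sets of prepaid and recovered vertices, and $P^\ell$ and $R^\ell$ for their positions in layer $\ell$. In particular $P^1=R^M=\emptyset$. All these objects depend on $\alpha$.

**Lemma 4.** *For every start time $\alpha$, the following hold.*

- **C.1** *$|P|\le S$, and $P=\emptyset$ if $\alpha\le0$.*
- **C.2** *If $\ell\ge2$ and $(\ell,j)\notin P$ is called in $(\alpha,\theta]$, then $f_{\ell-1}(\theta)\ge j$.*
- **C.3** *$|R^\ell|\le|P^{\ell+1}|$ for $\ell<M$.*
- **C.4** *There is a set $B$ of at most $2|P|$ vertices, called barriers, with two properties. If $\ell\ge2$ and $(\ell,h)\notin B$ is reached by time $\theta$, then $f_{\ell-1}(\theta)\ge h$. At most $|P|$ barriers $(\ell,h)$ have $(\ell+1,h)\notin B$.*

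The proof is in Appendix A.1. The sets $P$ and $R$ correspond to the two uses of a cell described in Section 2.3. Counting both loses a factor of $2$, which would hide the location of the threshold. Property C.4 avoids the loss: there may be $2S$ barriers, but they form at most $S$ vertical runs.

### 4.3 Main Result

**Theorem 5.** *Let $2\le M\le L$ and let the filters be superregular.*

1. *For every $S$, we have $Q^*(S)\ge ML+(M-1)\lfloor L/2\rfloor-S$. So a decoder that never recomputes needs $S\ge(M-1)\lfloor L/2\rfloor$.*

2. *If $S/L\to\infty$ and $S/(ML)\to0$, then*
$$Q^*(S)=(1+o(1))\,\frac{M^2L^2}{4S}.$$

3. *There is an absolute constant $c>0$ such that, for all $0<\varepsilon<1$,*
$$Q^*(S)\le(2M+M^2/\varepsilon)\,L\quad\text{if }S\ge(1+\varepsilon)L,$$
$$Q^*(S)\ge c\,\varepsilon\,2^{c\varepsilon^5M}\,L\quad\text{if }S\le(1-\varepsilon)L.$$

4. *If $2M\le S\le L$, then*
$$\frac L{66}\Big(\frac L{33S}\Big)^{M-1}\le Q^*(S)\le2ML\Big(\frac{47L}S\Big)^{M-1}.$$

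The upper bounds hold for all filters. The lower bounds in parts 3 and 4 do not use the order in which tokens arrive, so they also hold for a forward pass on a known sequence. Generation thus has the same memory threshold as a single forward pass.

*Proof.* We begin with the upper bounds. For part 2, let $G=\lfloor\min(\sqrt{S/L},\log_2L)\rfloor$. Then $G\to\infty$, $G=o(M)$ and $GM\le GL=o(S)$. The largest $U$ allowed by Proposition 1 is therefore $(2+o(1))S/(MG)$. This gives $(1+o(1))M^2L^2/(4S)+O(ML)$ calls, and the last term is negligible.

For part 3, take $G=1$ and $U=\lfloor\varepsilon L/M\rfloor$. If $U\ge1$, then $L/U\le2M/\varepsilon$ and Proposition 1 gives the bound. If $U=0$, we instead rerun the forward pass in a buffer of $L$ vectors at every step. This makes at most $ML^2\le M^2L/\varepsilon$ calls. The upper bound in part 4 is Proposition 2.

For the lower bounds, fix $\ell<M$. Let $s_\ell(t)$ be the value of $|P^{\ell+1}|$ when the start time is the number of calls made in the first $t$ steps. Let $r_\ell(t,t')$ count the calls in layer $\ell$ during steps $t+1,\dots,t'$ that repeat an earlier call. We claim that, for $0\le t\le t'\le L$,

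$$\sum_{\ell<M}s_\ell(t)\le S\qquad\text{and}\qquad s_\ell(t)\ge\min\big(t'-t,\ t-r_\ell(t,t')\big).\tag{1}$$

The first inequality is C.1. For the second, consider the vertices $(\ell+1,j)$ with $t<j\le t'$. If they are all prepaid, we are done. Otherwise, by C.2, the front of layer $\ell$ passes $t$ by the end of step $t'$. At least $t-r_\ell(t,t')$ of the first $t$ positions in that layer have not been called again by then. They are recovered, and C.3 applies.

Now take $t=\lfloor L/2\rfloor$ and $t'=2t$, and sum over $\ell$. There are $Q-ML$ repeated calls in total, so $S\ge(M-1)t-(Q-ML)$. This proves part 1. The lower bounds in parts 2, 4 and 3 are proved in Appendices A.2, A.3 and A.4 respectively. ∎

## 5 Conclusion and Further Work

The cache of an LCSM need not grow with depth. Between one layer's activations and half of all activations, memory and block evaluations can be exchanged in inverse proportion. Below one layer, the cost becomes exponential in depth.

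Several quantitative questions remain. Our constant $c$ is very small, so the threshold is an asymptotic statement, and we do not know the exact base of the exponential. When $S$ is a fixed multiple of $L$ above the threshold, or a fixed fraction of $ML$, our bounds match only up to constant factors. The lower bounds also assume exact arithmetic and black-box blocks. It would be interesting to know whether finite precision, or the structure of a particular block, allows smaller caches. Finally, we have not measured Algorithm 1 on hardware, where its batched calls may cost less than their number suggests.

## A Proofs

### A.1 Proof of Lemma 4

**C.1.** Take gradients with respect to the coordinates of $a^1,\dots,a^M$, so that tokens and constants have gradient zero. Let $V$ be the span of the gradients of the reals held at time $\alpha$. Then $\dim V\le SD$, and $V=0$ if $\alpha\le0$.

Let $\mathcal K(\theta)$ be the span of the gradients of all coordinates of the arguments and results of calls in $(\alpha,\theta]$. It is a direct sum over layers and channels, and its summands for $\ell<M$ are the spaces $K_\ell(\theta)$.

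By the chain rule, the $D$ coordinates of the argument of call $\theta$ have gradients in $V+\mathcal K(\theta-1)$. If this call makes its vertex prepaid, these gradients are independent modulo $\mathcal K(\theta-1)$, because they belong to different channels. So the dimension of $(V+\mathcal K(\theta))/\mathcal K(\theta)$ drops by at least $D$ at such a call. This dimension starts at $\dim V$ and never increases. Hence $D|P|\le\dim V$.

**C.2.** Let $\theta_0\le\theta$ be the first call of $(\ell,j)$ after $\alpha$. Then $v_j$ lies in $K_{\ell-1}(\theta_0-1)$ but is not one of its generators. Choose a basis among the generators. Adding $v_j$ makes it dependent, so by Lemma 3 there is an $f\ge j$ such that $f$ basis vectors have index at most $f$. Their span contains $e_1,\dots,e_f$.

**C.3.** We prove a finer inequality. If $f=f_\ell(\theta)$ and $f_\ell(\theta-1)\le g\le f$, then

$$|R^\ell\cap(g,f]|\le|P^{\ell+1}\cap(g,f]|.\tag{2}$$

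Summing (2) over $\theta$ with $g=f_\ell(\theta-1)$ gives C.3.

Form a basis of $K_\ell(\theta)$ from the generators that increased the dimension when they arrived. Each $v_j$ in this basis has $j\in P^{\ell+1}$. Call $x$ *tight* if exactly $x$ basis vectors have index at most $x$, and let $x^*\ge0$ be the largest tight number. Then $x^*\le f$.

Suppose $x^*<f$. The vector $e_{x^*+1}$ is not in the basis, since $x^*+1$ is not tight. But it lies in $K_\ell(\theta)$, so Lemma 3 gives a tight number above $x^*$, a contradiction. Hence $f$ is tight.

At most $g$ basis vectors have index at most $g$, so at least $f-g$ have index in $(g,f]$. The number of positions in $(g,f]$ that are not called in layer $\ell$ during $(\alpha,\theta]$ is therefore at most $|P^{\ell+1}\cap(g,f]|$. The front first covers $(g,f]$ at time $\theta$, so these positions are exactly $R^\ell\cap(g,f]$. This proves (2).

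**C.4.** Put $C^1=C^M=\emptyset$. For $1<\ell<M$, let

$$C^\ell=\{h:\ f_{\ell-1}(\theta)<h\le f_\ell(\theta)\text{ for some }\theta\}.$$

Let the barriers in layer $\ell$ be $B^\ell=P^\ell\cup C^\ell$. The first property follows from this definition and C.2.

If $h\in C^\ell\setminus R^\ell$, then $(\ell,h)$ is called while $f_{\ell-1}<h$, so $h\in P^\ell$ by C.2. Hence $B^\ell=P^\ell\cup(C^\ell\cap R^\ell)$.

Fronts never decrease. The part of $C^\ell$ inside $(f_\ell(\theta-1),f_\ell(\theta)]$ thus consists of the positions in that interval exceeding $f_{\ell-1}(\theta)$. It is an interval to which (2) applies. Summing over $\theta$ gives $|C^\ell\cap R^\ell|\le|C^\ell\cap P^{\ell+1}|$. With $P^{M+1}=B^{M+1}=\emptyset$, we obtain for every $\ell$

$$|B^\ell|\le|P^\ell|+|B^\ell\cap P^{\ell+1}|.$$

This gives $|B|\le2|P|$. Since $P^{\ell+1}\subseteq B^{\ell+1}$, it also gives $|B^\ell\setminus B^{\ell+1}|\le|P^\ell|$, which we sum over $\ell$. ∎

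### A.2 The Constant 1/4

The lower bound in part 2 of Theorem 5 follows from the following inequality, which holds for every $S$:

$$Q\ge\frac{(M-1)^2L^2}{4(S+M)}-11ML.\tag{3}$$

Let $m=M-1$ and $k=\lceil2S/m\rceil+1$. Since $k\le2(S+m)/m$, it suffices to prove

$$Q-ML\ge\frac{mL^2}{2k}-12mL.$$

The right side is negative if $L<6k$, so assume $L\ge6k$. Write $x_+=\max(x,0)$ and $\omega(t)=(t-2k)_+$.

Fix $\ell<M$. We cut the steps into epochs $[t_p,t_{p+1})$, starting at $t_0=0$ and continuing while $t_p\le L-2k$. Let $t_{p+1}$ be the least $t'\in(t_p,t_p+2k)$ with $r_\ell(t_p,t')\ge\omega(t_p)$. If there is none, let $t_{p+1}=t_p+2k$. We claim that each epoch satisfies

$$\sum_{t_p\le t<t_{p+1}}\omega(t)\big(s_\ell(t)+\tfrac12\big)\ \ge\ k\sum_{t_p\le t<t_{p+1}}(t-4k)_+-\frac{k^2}2\,r_\ell(t_p,t_{p+1}).\tag{4}$$

Within the epoch, $\omega(t)\ge\omega(t_p)\ge(t-4k)_+$. If $\omega(t_p)=0$, the right side of (4) is at most zero.

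Otherwise $r_\ell(t_p,t_{p+1}-1)<t_p-2k$. Then (1), with $t'=t_{p+1}-1$, gives $s_\ell(t)\ge t_{p+1}-1-t$ throughout the epoch. If the epoch has length $x$, it follows that $\sum_t(s_\ell(t)+\frac12)\ge x^2/2$. There are two cases.

- If $x=2k$, then $x^2/2=kx$.
- If $x<2k$, then $x^2/2\ge kx-k^2/2$, and also $r_\ell(t_p,t_{p+1})\ge\omega(t_p)$.

Multiplying by $\omega(t_p)$ proves (4) in both cases.

The epochs cover $[0,L-2k]$ and lie in $[0,L-1]$. Summing (4) over epochs and layers, and using (1), we get

$$\Big(S+\frac m2\Big)\frac{L^2}2\ \ge\ mk\,\frac{(L-6k)^2}2-\frac{k^2}2(Q-ML).$$

Since $S+m/2\le mk/2$, we conclude that

$$Q-ML\ge\frac mk\Big((L-6k)^2-\frac{L^2}2\Big)\ge\frac{mL^2}{2k}-12mL.\qquad∎$$

### A.3 Small Caches

We prove the lower bound in part 4 of Theorem 5 by running Cook's argument on a random pyramid. The run of the decoder is fixed before the pyramid is chosen.

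**The pyramid.** Take $2M$ consecutive windows of positions, each of length $\lfloor L/(2M)\rfloor$. For $0\le i\le d<M$, let node $(d,i)$ be a uniformly random vertex of layer $M-d$ in window $2M-d-i$. These choices are independent. The children of $(d,i)$ are $(d+1,i)$ and $(d+1,i+1)$. Both lie one layer lower and at smaller positions.

Along any downward path from the apex $(0,0)$, we assign times as follows. The apex gets the time of its first call. Each further node gets the time of its last call before the time of the preceding node. Among the paths that end in layer $1$, choose one whose final time $\theta^*$ is largest.

Let $\alpha$ be the largest multiple of $S$ below $\theta^*$. With start time $\alpha$, let $Z_\alpha$ consist of $P$, $R$ and the vertices called in $(\alpha,\alpha+S]$. By C.1 and C.3, $|Z_\alpha|\le3S$.

**The set $Z_\alpha$ contains at least $M$ nodes.** It contains the last node of the chosen path. From each of the other $M-1$ nodes, form a branch by moving to the child that the path does not use, and continuing in that direction down to layer $1$. A branch keeps either $i$ or $d-i$ constant. Branches of the same kind have different constants, and the two kinds lie on opposite sides of the path. So the branches are disjoint, and they avoid the last node of the path.

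Give each branch the times obtained by following the chosen path and then the branch. Its first time exceeds $\theta^*$, and its last time is at most $\theta^*$. None of its times equals $\theta^*$. So it contains a node with time $\theta>\theta^*$, followed by a child with time $\theta'<\theta^*$.

If $\theta'>\alpha$, the child is in $Z_\alpha$. Otherwise the child is not called in $(\alpha,\theta]$. By C.2, either the node is prepaid or the child is recovered. Thus every branch meets $Z_\alpha$.

**Counting.** For a fixed $\alpha$, the nodes fall into $Z_\alpha$ independently. Their expected number is $\mu\le3S/\lfloor L/(2M)\rfloor\le12MS/L$. The probability that there are at least $M$ of them is at most

$$\mu^M/M!\le(12eS/L)^M\le(33S/L)^M.$$

This event always occurs for one of the $\lceil Q/S\rceil\le2Q/S$ possible values of $\alpha$. Hence $Q\ge\frac S2\,(L/(33S))^M$, which is the claimed bound. ∎

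### A.4 The Threshold

We prove the lower bound in part 3 of Theorem 5. We replace the pyramid by random, nearly vertical tracks. At a fixed time, each track is obstructed with average probability about $S/L$. We show that nevertheless, at some time, either nearly all tracks are obstructed or another unlikely event occurs.

Let $S\le(1-\varepsilon)L$, and set

$$n=\lceil9/\varepsilon\rceil,\qquad k=300n^3,\qquad w=\lfloor M/(2k)\rfloor.$$

We will prove

$$Q\ge\frac L{8n}\,e^{2w/n^2}.\tag{5}$$

Since $n\le10/\varepsilon$, this gives the theorem with $c=10^{-8}$. The case $w=0$ is trivial, so assume $w\ge1$ and set

$$\eta=\Big\lfloor\frac L{(n+4)w}\Big\rfloor,\qquad u=n\eta,\qquad\lambda=\lfloor L/n\rfloor.$$

From $L\ge M\ge2kw$ we get $\eta\ge1$, $\lambda\ge L/(2n)$ and $uw\ge(1-5/n)L\ge S$.

**Tracks.** For $1\le r\le w$, *zone* $r$ consists of the $k$ layers $2k(r-1)+1,\dots,2k(r-1)+k$. For each $1\le p\le w$, choose independently and uniformly:

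- a shift $x_p\in\{1,\dots,u\}$;
- offsets $y_{p,r}\in\{0,\dots,\eta-1\}$ for $1\le r\le w$;
- for $1\le r<w$, one of the $k$ layers between zones $r$ and $r+1$, denoted $z_{p,r}$.

Put $z_{p,0}=0$ and $z_{p,w}=M$. *Track* $p$ has one vertex in every layer. In the layers $z_{p,r-1}<\ell\le z_{p,r}$, which include zone $r$, its position is

$$h_{p,r}=(p-1)(u+2\eta)+x_p+(r-1)\eta+y_{p,r}\in[1,L].$$

Positions never increase as one moves down a track. In any one layer, the possible positions of different tracks lie in disjoint intervals, ordered by $p$. Conditioning on everything except the shifts shows that, for every vertex $(\ell,h)$,

$$\begin{aligned}\sum_p\Pr[\text{track }p\text{ contains }(\ell,h)]&\le\frac1u,\\ \sum_p\Pr[\text{track }p\text{ contains }(\ell,h)\text{ and moves between layers }\ell,\ell+1]&\le\frac1{ku}.\end{aligned}\tag{6}$$

**Blocked and free tracks.** The *grid times* are $-\lambda,0,\lambda,2\lambda,\dots$. Take a grid time $\gamma$ as the start time. A position $h$ is *crowded* in zone $r$ if at least $k/3$ of the vertices $(\ell,h)$ in that zone lie in $P\cup R$. If $c_r$ is the number of such positions, then C.1 and C.3 give

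$$\sum_rc_r\le6S/k.\tag{7}$$

Track $p$ is crowded in zone $r$ if $h_{p,r}$ is. A track is *blocked* at $\gamma$ if it contains a barrier, or is crowded in some zone, or contains a vertex called in $(\gamma,\gamma+\lambda]$. Otherwise it is *free*. By Lemma 4, every track is free at $-\lambda$.

Applying C.4 repeatedly gives the following *descent property*. Suppose a track is free at $\gamma$ and one of its vertices is reached by time $\theta$. Then all its lower vertices are behind the front at time $\theta$, so each of them is recovered or is called in $(\gamma,\theta]$.

**Lemma 6.** *For every choice of tracks, there are a grid time $\gamma\in[0,Q)$ and track indices $q_2\le\dots\le q_{w+1}$ such that, for all $1\le r\le w$, the following holds at $\gamma$:*

$$\text{track }r\text{ is blocked, or track }q_{r+1}\text{ is crowded in zone }r.\tag{$E_r$}$$

*Proof.* Put $q_{w+1}=w$. For $r=w,\dots,1$, we construct shrinking nested intervals $(\alpha_r,\beta_r]$ and indices $r\le q_r\le q_{r+1}$ with three properties.

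- (a) $\alpha_r$ is a grid time at which track $q_r$ is free.
- (b) $\beta_r>\alpha_r$, and call $\beta_r$ is a vertex of track $q_r$ in zone $r$.
- (c) $E_r$ holds at every grid time strictly between $\alpha_r$ and $\beta_r$.

To start, let $q_w=w$ and let $\beta_w$ be any call of a vertex of track $w$ in zone $w$. Let $\alpha_w$ be the last grid time before $\beta_w$ at which this track is free.

Suppose the construction is done for $r+1$, and write $q=q_{r+1}>r$. Track $q$ is free at $\alpha_{r+1}$, so it is not crowded there. By the descent property, more than $2k/3$ of its vertices in zone $r$ are called in $(\alpha_{r+1},\beta_{r+1}]$. Let $\beta'$ be the first such call.

If $E_r$ holds at all grid times strictly between $\alpha_{r+1}$ and $\beta'$, take $(\alpha_r,\beta_r,q_r)=(\alpha_{r+1},\beta',q)$.

Otherwise there is a grid time $\gamma$ in that range at which track $r$ is free and track $q$ is not crowded in zone $r$. Use $\gamma$ as the start time. Since $\gamma<\beta'$, more than $2k/3$ vertices of track $q$ in zone $r$ are called in $(\gamma,\beta_{r+1}]$. More than $k/3$ of them are not prepaid. The highest of these is in a layer $\ell$ with at least $k/3$ layers of the zone beneath it. By C.2,

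$$f_{\ell-1}(\beta_{r+1})\ge h_{q,r}>h_{r,r}.$$

The descent property for track $r$ now puts at least $k/3$ of its vertices in zone $r$ behind the front. Fewer than $k/3$ of them are recovered, so one is called at some time $\beta_r\in(\gamma,\beta_{r+1}]$. Let $q_r=r$, and let $\alpha_r\ge\gamma$ be the last grid time before $\beta_r$ at which track $r$ is free. Then (a), (b) and (c) hold.

Finally, track $q_1$ is free at $\alpha_1$, so none of its vertices is called in $(\alpha_1,\alpha_1+\lambda]$. Hence $\alpha_1+\lambda<\beta_1$. The grid time $\alpha_1+\lambda$ lies strictly inside all the intervals, and (c) completes the proof. ∎

**Lemma 7.** *For a fixed grid time $\gamma$, the probability that some $q_2\le\dots\le q_{w+1}$ make all of $E_1,\dots,E_w$ hold is at most $2e^{-2w/n^2}$.*

*Proof.* The sets $P$, $R$ and $B$ are determined by $\gamma$ and do not depend on the tracks. Let $d=\lceil w/n\rceil$. If all $E_r$ hold, then one of two events occurs.

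*Event 1: at least $(1-1/n)w$ tracks are blocked.* Suppose a track contains a barrier, and let $(\ell,h)$ be its highest one. Then either $(\ell+1,h)\notin B$, or the track moves between layers $\ell$ and $\ell+1$. By C.4, (6) and (7), the expected number of blocked tracks is at most

$$\frac{S+2S/k+6S/k+\lambda}u\le\frac{(1-7/n)L}u\le\frac{1-7/n}{1-5/n}\,w\le\Big(1-\frac2n\Big)w.$$

Here we used $S\le(1-9/n)L$ and $8/k\le1/n$. The tracks are independent, so Hoeffding's inequality bounds the probability of Event 1 by $e^{-2w/n^2}$.

*Event 2: there are zones $r_1<\dots<r_d$ and tracks $p_1\le\dots\le p_d$ such that each track $p_i$ is crowded in zone $r_i$.* Fix these indices and condition on the shifts. The offsets $y_{p_i,r_i}$ are independent, so the probability is at most $\prod_i(c_{r_i}/\eta)$. There are $\binom{w+d-1}d\le(2en)^d$ choices of tracks. Also, $\eta d\ge uw/n^2\ge S/n^2$. By (7), Event 2 has probability at most

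$$(2en)^d\,\frac{(6S/(k\eta))^d}{d!}\le\Big(\frac{12e^2n^3}k\Big)^d\le e^{-d}\le e^{-2w/n^2}.\qquad∎$$

By Lemma 6, the event of Lemma 7 always occurs at one of the $\lceil Q/\lambda\rceil\le2Q/\lambda$ grid times in $[0,Q)$. A union bound gives $Q\ge\frac\lambda4e^{2w/n^2}$, and (5) follows. ∎
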